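# Optimal Eigengap Dependence for Adaptive Private $k$-PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ independent symmetric $d\times d$ random matrices with mean $\Sigma$, differentially private stochastic $k$-PCA asks for the top-$k$ eigenspace of $\Sigma$ while protecting each matrix. Düngler and Sanyal (2026) gave an adaptive algorithm whose privacy cost in Frobenius norm is $\tilde O(\kappa^{3/2}K\gamma dk/(\varepsilon n))$. Here $\kappa=\lambda_1/(\lambda_k-\lambda_{k+1})$, and $K\gamma$ measures the fluctuation of the data. Their guarantee needs a sample size polynomial in $d$, $k$, $\kappa$ and the inverse failure probability. In the same model, we reduce $\kappa^{3/2}$ to $\kappa$ and prove a matching lower bound. Our guarantee needs only $n\ge\tilde\Omega(1/\varepsilon)$ and follows from an optimal operator-norm bound. For sub-Gaussian vectors with arbitrary covariance, a second algorithm attains the optimal spectral factor $\sqrt{\lambda_k\lambda_{k+1}}/(\lambda_k-\lambda_{k+1})$, with only polylogarithmic dependence on $\lambda_1$. Both algorithms make several passes over the data, and both rest on a new gap-free analysis of block Oja iterations.

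## 1 Introduction

Principal component analysis summarizes a distribution by the few directions in which it varies most. In its stochastic form, we observe independent symmetric matrices $A_1,\dots,A_n\in\mathbb R^{d\times d}$ with the same unknown mean $\Sigma$, for instance $A_i=x_ix_i^\top$. We want the span of the $k$ leading eigenvectors $V_k$ of $\Sigma$. When each $A_i$ comes from one person, the estimate should also be differentially private (Dwork et al., 2006).

Classical private algorithms treat the data as fixed and bounded (Blum et al., 2005; Dwork et al., 2014; Hardt and Price, 2014). Their noise is set by the worst-case norm of a sample, so on Gaussian data they need at least about $d^{3/2}$ samples. For $k=1$, Liu et al. (2022) showed that the noise can instead follow the random fluctuation of the samples. Düngler and Sanyal (2025) reached $k>1$ by deflation.

The best guarantee we know of for general $k$ is Theorem 2 of Düngler and Sanyal (2026). Under Assumption A below, their algorithm AdaDPO has, with probability $1-\zeta$, Frobenius error

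$$
\tilde O\Big(\kappa\sqrt{\frac{kV}{n}}+\kappa^{3/2}\frac{\sqrt kM}{n}+\kappa^{3/2}\frac{K\gamma dk}{\varepsilon n}\Big),\tag{1}
$$

provided that

$$
n\gtrsim\max\Big\{\frac{\kappa^2k^2V}{\zeta^2},\ \frac{\kappa^{3/2}kM}{\zeta},\ \frac{\kappa^{3/2}(K\gamma+1)k^{3/2}d}{\varepsilon\zeta},\ \frac{dk}{\varepsilon},\ \frac{K^2d}{\varepsilon}\Big\}.\tag{2}
$$

Given a warm start, their refinement TAdaDPO attains the optimal spectral factor for Gaussian data with a flat tail and spikes of comparable size. For $k=1$ and (sub-)Gaussian vectors, Gu et al. (2026) and Ene and Nguyen (2026) obtained a privacy cost linear in the inverse gap by reusing the whole sample at each step.

**Our Contributions.** The first is AdaFullOja (Algorithm 3). Under Assumption A, and for every $n\ge\tilde\Omega(1/\varepsilon)$, its Frobenius error is

$$
\tilde O\Big(\kappa\sqrt{\frac{kV}{n}}+\kappa\frac{\sqrt kM}{n}+\kappa\frac{K\gamma dk}{\varepsilon n}\Big),
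$$

up to an additive term that can be made polynomially small at polylogarithmic cost (Theorem 3). Its operator-norm bound is smaller by a factor $\sqrt k$. This removes both extra factors of $\sqrt\kappa$ from (1), together with condition (2). The algorithm needs none of the parameters $M,V,K,a,\gamma$ of the model. Theorem 4 shows that the rate is optimal for every $\kappa$ and $\gamma$.

The second is ResOja (Algorithm 4), for sub-Gaussian vectors. It needs no flat tail, no comparable spikes and no warm start.

**Corollary 1 (informal version of Theorem 5).** *Let $A_i=x_ix_i^\top$ with $x_i\sim\mathcal N(0,\Sigma)$, for any $\Sigma$ with $\lambda_k>\lambda_{k+1}>0$. If $n\ge\tilde\Omega(d\sqrt k/\varepsilon)$, then with high probability ResOja returns $Q$ with*

$$
\|QQ^\top-V_kV_k^\top\|_F\le\tilde O\Big(\frac{\sqrt{\lambda_k\lambda_{k+1}}}{\lambda_k-\lambda_{k+1}}\Big[\sqrt{\frac{dk}{n}}+\frac{dk}{\varepsilon n}\Big]\Big).
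$$

Section 2 sets up the problem and states our result on Oja iterations. Section 3 presents AdaFullOja and the lower bound, and Section 4 presents ResOja. Section 5 discusses related work and open problems. All proofs are in the appendices.

## 2 Problem Formulation

Throughout, $A_1,\dots,A_n$ are independent and symmetric with mean $\Sigma\succeq0$, and $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $\Sigma$. Fix $1\le k<d$ and write

$$
\Delta_k=\lambda_k-\lambda_{k+1},\qquad \kappa=\lambda_1/\Delta_k,\qquad P_\star=V_kV_k^\top,\qquad \hat\Sigma=\frac1n\sum_iA_i .
$$

The eigenvalues of $\hat\Sigma$ are $\hat\lambda_j$, and $\hat P$ is its top-$k$ spectral projector.

Let $\mathbb S_{d,k}$ be the set of $d\times k$ matrices with orthonormal columns. We write $\mathrm{QR}(X)$ for an element of $\mathbb S_{d,k}$ whose span contains the columns of $X$. A *standard Gaussian* matrix has i.i.d. $\mathcal N(0,1)$ entries. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Rank-$k$ projectors satisfy

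$$
\|P-P'\|_2=\|(I-P)P'\|_2,\qquad \|P-P'\|_F=\sqrt2\,\|(I-P)P'\|_F\le\sqrt{2k}\,\|P-P'\|_2 .\tag{3}
$$

We take $\varepsilon\in(0,1]$ and $\delta,\zeta\in(0,\frac12]$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of logarithms of $n,d,1/\varepsilon,1/\delta,1/\zeta$ and of the tuning ratios $\bar\lambda/\rho$, $\bar\lambda/\theta$, $\bar\kappa$ introduced below. The powers may depend on the tail exponent $a$.

**Definition 1 (Differential privacy).** Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the probability the other gives it, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if its output distributions are $(\varepsilon,\delta)$-close on any two datasets that differ in one entry.

**Fact 1 (Adaptive Gaussian mechanism; Bun and Steinke, 2016).** *Consider two processes $y_t=f_t(y_{<t})+\sigma Z_t$ and $y_t=f_t'(y_{<t})+\sigma Z_t$, for $t\le N$, with independent standard Gaussian $Z_t$. Suppose $\|f_t-f'_t\|_F\le s$ pointwise, $\delta\le1/e$, and $\sigma\ge2s\sqrt{N\log(1/\delta)}/\varepsilon$. Then the laws of the two processes are $(\varepsilon,\delta)$-close.*

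Our algorithms are private on every dataset. For utility we use the model of Düngler and Sanyal (2026).

**Assumption A.** For every $i$:

- **A.1** $\mathbb EA_i=\Sigma\succeq0$ and $\Delta_k>0$.
- **A.2** $\sup_{Q\in\mathbb S_{d,k}}\|Q^\top(A_i-\Sigma)\|_F\le\lambda_1M$ almost surely.
- **A.3** $\|\mathbb E(A_i-\Sigma)^2\|_2\le\lambda_1^2V$.
- **A.4** Let $H_u=\lambda_1^{-2}\mathbb E[(A_i-\Sigma)uu^\top(A_i-\Sigma)]$ and $\gamma^2=\max_{\|u\|=1}\|H_u\|_2$. For all unit vectors $u,v$,
$$
\mathbb E\exp\Big[\Big(\frac{|u^\top(A_i-\Sigma)v|^2}{K^2\lambda_1^2\|H_u\|_2}\Big)^{1/(2a)}\Big]\le2 .
$$

### 2.1 Theoretical Warmup

The losses in (1) and (2) have different causes. AdaDPO splits the sample into $T\approx\kappa$ batches, which multiplies the sensitivity of a step by $T$. Reusing the full sample would cost only $\sqrt T$, by Fact 1. This accounts for the extra $\sqrt\kappa$ in the privacy term.

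The first three terms of (2) come from the random start. The analysis, following Huang et al. (2021), tracks an iterate that is at first almost orthogonal to the target, and the noise must not destroy that small overlap.

We do not track this iterate. The iterate at time $T$ is a product of random matrices applied to the starting point, and we study the product along a trajectory that starts at an exact eigenspace. That trajectory stays close to where it began, which makes the product nearly block triangular. The random start then affects only an exponentially small term.

Fix a horizon $T$ and set

$$
\ell=\log(6dT/\zeta),\qquad \chi=16(d/\zeta)^{3/2},\qquad h(\zeta)=\log(\chi/\zeta).
$$

Call a random matrix $X$ *$\nu$-small* if

$$
\|X\|_2\le\frac\nu\ell\ \text{ almost surely},\qquad \max\big\{\|\mathbb EXX^\top\|_2,\ \|\mathbb EX^\top X\|_2\big\}\le\frac{\nu^2}{T\ell}.
$$

In particular, if $\|X\|_2\le\beta$ almost surely, then $X$ is $\beta\ell\sqrt T$-small.

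**Theorem 1 (Block Oja from a random start).** *Let $B\succeq I$ have eigenvalues $b_1\ge\dots\ge b_d$. Let $V_m$ hold its first $m$ eigenvectors and $U_m$ the others. Let $E_1,\dots,E_T$ be independent, centered and $\nu$-small with $\nu\le1/32$. They need not be symmetric. Let $Z_0\in\mathbb R^{d\times k}$ be an independent standard Gaussian matrix, and set*

$$
Q_0=\mathrm{QR}(Z_0),\qquad Q_t=\mathrm{QR}\big((B+E_t)Q_{t-1}\big).
$$

*(a) Let $k\le m<d$ and $\omega\in(0,1]$, and suppose every $E_tV_m$ is $\omega\nu$-small. (This always holds with $\omega=1$.) With probability at least $1-4\zeta$,*

$$
\|U_m^\top Q_T\|_2\le11\omega\nu+\chi\,(b_{m+1}/b_k)^T.
$$

*(b) Let $1\le j\le k$. With probability at least $1-4\zeta$,*

$$
\|(I-Q_TQ_T^\top)V_j\|_2\le11\nu+\chi\,(b_{k+1}/b_j)^T.
$$

For $0<\rho\le\lambda_k$, let $U_{[\rho]}$ hold the eigenvectors of $\Sigma$ with eigenvalue at most $\lambda_k-\rho$.

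**Example 1 (Non-private streaming).** Assume A.2 and A.3, with no eigengap, and let $n\ge2h(\zeta)\lambda_k/\rho$. Take $T=n$, $\eta=2h(\zeta)/(\rho n)$, $B=I+\eta\Sigma$ and $E_t=\eta(A_t-\Sigma)$. Choose $m$ so that $U_m=U_{[\rho]}$. Then $b_{m+1}/b_k\le1-\eta\rho/2$, and we may take $\nu=\eta\lambda_1(\sqrt{Vn\ell}+M\ell)$. So with probability $1-4\zeta$, the ordinary one-pass algorithm of Oja (1982) satisfies

$$
\|U_{[\rho]}^\top Q_n\|_2\le32\nu+\zeta=\tilde O\Big(\frac{\lambda_1}{\rho}\Big[\sqrt{\frac Vn}+\frac Mn\Big]\Big)+\zeta .
$$

Gu et al. (2026) left open gap-free streaming $k$-PCA with updates of arbitrary rank. This answers their question under the hypotheses of the matrix Bernstein inequality.

## 3 Adaptive Private Oja's with Full Batches

We first separate privacy from the iteration. A *product program* is a randomized procedure that cannot see the data. It makes $N$ adaptive queries $(L,Q)\in\mathbb R^{d\times d}\times\mathbb S_{d,k}$, each asking for $L\hat\Sigma L^\top Q$, and then outputs an element of $\mathbb S_{d,k}$.

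Algorithm 1 runs such a program privately. It weights each sample by the number of samples near it, so it needs no clipping center. The weights follow FriendlyCore (Tsfadia et al., 2022), and the use of one test for all queries follows Asi and Liu (2023). To *abort* means to return a fixed element of $\mathbb S_{d,k}$.

> **Algorithm 1: PrivProduct**
>
> **Input:** $A_1,\dots,A_n$; a program with $N$ queries; $\varepsilon,\delta,\zeta$.
>
> 1. Set $\delta_0=\delta\zeta/(4n)$ and $\sigma=160\sqrt{N\log(1/\delta_0)}/(\varepsilon n)$. Abort if $n<128\log(1/\delta_0)/\varepsilon$.
> 2. For $t=1,\dots,N$, receive a query $(L,Q)$ and do the following.
>    - Set $Y_i=LA_iL^\top Q$ and $w_i=\max\{0,\ \frac3n\#\{j:\|Y_i-Y_j\|_F\le2\}-2\}$.
>    - Set $s_t=n-\sum_iw_i$ and $\mu_t=\sum_iw_iY_i/\sum_iw_i$, with $\mu_t=0$ if all weights vanish.
>    - Answer $\mu_t+\sigma Z_t$, where $Z_t\in\mathbb R^{d\times k}$ is a fresh standard Gaussian matrix.
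> 3. Abort if $\max_ts_t+\mathrm{Lap}(8/\varepsilon)>n/8$. Otherwise return the output of the program. Nothing else is released.

**Lemma 1 (Privacy of Algorithm 1).** *Algorithm 1 is $(\varepsilon,\delta)$-DP for every program.*

For utility we compare with an *ideal run* of the program, in which the $t$-th query is answered by

$$
(L\hat\Sigma L^\top+\sigma\bar G_t)\,Q,\qquad \bar G_t=G_t\mathbf 1\{\|G_t\|_2\le g\},\qquad g=2\sqrt d+\sqrt{2\log(N/\zeta)} .
$$

The $G_t$ are standard Gaussian $d\times d$ matrices, independent of each other, of the data and of the program's coins. By symmetry, $\mathbb E\bar G_t=0$. Call a fixed pair $(L,Q)$ *admissible* if

$$
\Pr\big(\|L(A_i-\Sigma)L^\top Q\|_F>1\big)\le\frac{\zeta}{nN}\quad\text{for all }i .
$$

**Lemma 2 (Reduction to the ideal run).** *Let $n\ge128\log(1/\delta_0)/\varepsilon$. Algorithm 1 and the ideal run can be coupled so that the following holds with probability at least $1-5\zeta$: if all queries of the ideal run are admissible, then the two outputs are equal.*

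The queries depend on the samples to which they are applied. As in Gu et al. (2026) and Ene and Nguyen (2026), the proof uses privacy itself to control this dependence.

> **Algorithm 2: FullOja**
>
> **Input:** $A_1,\dots,A_n$; rank $k$; radius $R$; scales $\bar\lambda\ge\rho>0$; $\varepsilon,\delta,\zeta$.
>
> Set $\eta=1/\bar\lambda$ and $N=T=\lceil5h(\zeta)/(\eta\rho)\rceil$. Run the following program through Algorithm 1.
>
> 1. Set $Q_0=\mathrm{QR}(Z_0)$ for a standard Gaussian $Z_0\in\mathbb R^{d\times k}$.
> 2. For $t=1,\dots,T$: query $(R^{-1/2}I,\,Q_{t-1})$, receive $y_t$, and set $Q_t=\mathrm{QR}(Q_{t-1}+\eta Ry_t)$.
> 3. Output $Q_T$.

The privacy cost of Algorithm 2 is the data-independent quantity

$$
\alpha(R):=64\,\eta R\,\sigma g\,\ell\sqrt T=\tilde O\Big(\frac{R\sqrt d}{\rho\,\varepsilon n}\Big).\tag{4}
$$

**Theorem 2 (Utility of Algorithm 2).** *Let $0<\rho\le\lambda_k\le\bar\lambda$ and $n\ge128\log(1/\delta_0)/\varepsilon$. Suppose that*

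$$
\Pr\big(\|(A_i-\Sigma)Q\|_F>R\big)\le\frac\zeta{nT}\quad\text{for all }i\text{ and all }Q\in\mathbb S_{d,k}.\tag{5}
$$

*With probability at least $1-9\zeta$, the output $Q$ satisfies both of the following.*

*(a) $\|U_{[\rho]}^\top Q\|_2\le4\|\hat\Sigma-\Sigma\|_2/\rho+\alpha(R)+\zeta$.*

*(b) If $\rho\le\Delta_k$ and $\|\hat\Sigma-\Sigma\|_2\le\rho/4$, then $\|QQ^\top-\hat P\|_2\le\alpha(R)+\zeta$.*

Part (a) needs no eigengap. Part (b) lets us adapt to the unknown fluctuation scale, because every sufficiently large radius estimates the same projector $\hat P$ to a known accuracy. We select among radii by the rule of Lepski (1991).

> **Algorithm 3: AdaFullOja**
>
> **Input:** $A_1,\dots,A_n$; rank $k$; scales $\bar\lambda\ge\rho>0$; $\varepsilon,\delta,\zeta$.
>
> 1. Set $J=\lfloor\log_2(1/\zeta)\rfloor$.
> 2. For $j=1,\dots,J$, run Algorithm 2 with parameters $(\varepsilon/J,\ \delta/J,\ \zeta/(10J))$ and the radius $R_j$ for which $\alpha(R_j)=2^{-j}$. Let $P_j$ be the projector onto its output.
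> 3. Let $\hat\jmath$ be the largest $j$ such that $\|P_j-P_l\|_2\le4\cdot2^{-l}$ for all $l\le j$. Return the output of run $\hat\jmath$.

**Theorem 3 (Privacy and utility of Algorithm 3).** *Algorithm 3 is $(\varepsilon,\delta)$-DP. Suppose Assumption A holds, $\bar\lambda\ge\lambda_k$, $\Delta_k/2\le\rho\le\Delta_k$, and*

$$
n\ge\frac{128J}{\varepsilon}\log\frac{40nJ^2}{\delta\zeta}.
$$

*Then, with probability at least $1-\zeta$, its output satisfies*

$$
\frac{\|QQ^\top-P_\star\|_F}{\sqrt{2k}}\le\|QQ^\top-P_\star\|_2\le\tilde O\Big(\kappa\sqrt{\frac Vn}+\kappa\frac Mn+\kappa\frac{K\gamma\,d\sqrt k}{\varepsilon n}\Big)+12\zeta .
$$

**Remark.** The other terms depend on $1/\zeta$ only through logarithms, so the choice $\zeta=(nd)^{-10}$, say, makes the last term negligible. The inputs $\bar\lambda$ and $\rho$ play the role of the batch count and learning rates of AdaDPO, which also depend on the spectrum.

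**Remark (Heavy tails).** Assumption A.4 is used only to verify (5). Suppose instead that $\mathbb E|u^\top(A_i-\Sigma)v|^q\le s^q$ for some $q\ge2$ and all unit $u,v$. By the inequalities of Minkowski and Markov, (5) holds with $R=s\sqrt{dk}\,(nT/\zeta)^{1/q}$. The same algorithm then satisfies Theorem 3 with $s(nT/\zeta)^{1/q}$ in place of $\lambda_1K\gamma$. We do not claim that this rate is optimal.

We now turn to lower bounds. Fix $\lambda>\lambda'\ge0$. For a rank-$k$ projector $P$, let $\Sigma_P=\lambda'I+(\lambda-\lambda')P$. Consider two models for i.i.d. samples, each with a spectral factor $\psi$.

- **Additive model.** $A_i=\Sigma_P+sW_i$, where $s>0$ and $W_i$ is symmetric. Its entries on and above the diagonal are i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. Set $\psi=s/(\lambda-\lambda')$.
- **Gaussian model.** $\lambda'>0$ and $A_i=x_ix_i^\top$ with $x_i\sim\mathcal N(0,\Sigma_P)$. Set $\psi=\sqrt{\lambda\lambda'}/(\lambda-\lambda')$.

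**Theorem 4 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $k\le d/2$ and $\delta\le\varepsilon/(8\sqrt{dk})$. In either model, for every $(\varepsilon,\delta)$-DP estimator $\tilde P$ there is a $P$ such that, with probability at least $c$,*

$$
\|\tilde P-P\|_F\ge c\min\Big\{\sqrt k,\ \psi\Big(\sqrt{\frac{dk}n}+\frac{dk}{\varepsilon n}\Big)\Big\}.
$$

*The additive model satisfies Assumption A with $a=\frac12$, $K=O(1)$, $\gamma\asymp s/\lambda$, $V\asymp d\gamma^2$ and $M=O(d\gamma)$. In particular, $\psi\asymp\kappa\gamma$ in that model.*

With these parameters, the Frobenius rate of Theorem 3 is $\kappa\gamma(\sqrt{dk/n}+dk/(\varepsilon n))$. It is therefore optimal up to logarithms for every $\kappa\ge1$ and $\gamma>0$. By (3), so is the operator-norm rate. The Gaussian lower-bound rate is due to Cai et al. (2024) and Li et al. (2024). We include it because the same proof covers it.

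## 4 Preconditioning for optimal spectral dependence

For Gaussian data, Section 3 gives the factor $\lambda_1/\Delta_k$, while the lower bound has $\sqrt{\lambda_k\lambda_{k+1}}/\Delta_k$. The tangent updates of Düngler and Sanyal (2026) give $\kappa_\perp\sqrt{\lambda_1\lambda_{k+1}}/\Delta_k$ in the privacy term, where $\kappa_\perp=(\lambda_1-\lambda_d)/\Delta_k$. Both upper bounds deteriorate when one eigenvalue is very large.

We avoid this by changing the matrix being iterated. Fix $\theta\approx\lambda_{k+1}$ and let

$$
\Omega=I+\hat\Sigma/\theta .
$$

The matrix $2I-\Omega^{-1}$ has the same eigenvectors as $\hat\Sigma$, in the same order. Its spectrum lies in $[1,2]$ and its $k$-th gap is of order $\Delta_k/\lambda_k$, whatever the value of $\lambda_1$.

To apply $\Omega^{-1}$ privately, Phase I finds a contraction $L$ with $\frac12I\preceq L\Omega L^\top\preceq64I$. It is a low-rank version of the recursive preconditioner of Kamath et al. (2019). Phase II evaluates $\Omega^{-1}=L^\top(L\Omega L^\top)^{-1}L$ by Richardson iteration. Its noise carries a factor $L$ on the right, and $L$ shrinks the target subspace by about $\sqrt{\theta/\lambda_k}$. The parameter $\omega$ in Theorem 1 converts this shrinkage into a smaller error.

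**Assumption B.** $A_i=x_ix_i^\top$ with $x_i=\Sigma^{1/2}z_i$, and $\Delta_k>0$. The $z_i$ are independent and centered with identity covariance, and $\mathbb E\exp(\langle z_i,u\rangle^2/K_0^2)\le2$ for all unit $u$. We treat $K_0$ as a known constant.

> **Algorithm 4: ResOja**
>
> **Input:** $A_1,\dots,A_n$; rank $k$; $\theta,\bar\lambda>0$ and $\bar\kappa\ge1$; $\varepsilon,\delta,\zeta$.
>
> **Parameters:**
> - $J=\lceil\log_2(1+2\bar\lambda/\theta)\rceil$ and $\zeta_0=2^{-J}\zeta/(32n)$;
> - $T_1=\lceil34h(\zeta_0)\rceil$, $T_2=\lceil64\bar\kappa h(\zeta_0)\rceil$ and $p=\lceil128\log(128\bar\kappa/\zeta_0)\rceil$;
> - $N=J(T_1+1)+pT_2$ and $r=2\sqrt{dk}\,\big(1+K_0^2\log(4nN/\zeta_0)\big)$.
>
> **Subroutine $\mathrm{Mult}(L,\Lambda,X)$:** write $X=Q'C$ with $Q'\in\mathbb S_{d,k}$, query $((r\theta\Lambda)^{-1/2}L,\ Q')$, receive $y$, and return $LL^\top X/\Lambda+r\,yC$.
>
> Run the following program through Algorithm 1 with parameters $(\varepsilon,\delta,\zeta_0)$.
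>
> 1. *Phase I.* Set $L=I$. For $\Lambda=2^{J+6},2^{J+5},\dots,2^7$:
>    - set $Q=\mathrm{QR}(Z)$ for a fresh standard Gaussian $Z$;
>    - repeat $T_1$ times: $Q\leftarrow\mathrm{QR}(Q+\mathrm{Mult}(L,\Lambda,Q))$;
>    - set $Y=\mathrm{Mult}(L,\Lambda,Q)$ and $L\leftarrow(I+2YY^\top)^{-1/2}L$.
> 2. *Phase II.* Set $Q=\mathrm{QR}(Z)$ for a fresh standard Gaussian $Z$. Repeat $T_2$ times:
>    - set $X=0$, and repeat $p$ times: $X\leftarrow X+LQ/64-\mathrm{Mult}(L,64,X)$;
>    - set $Q\leftarrow\mathrm{QR}(2Q-L^\top X)$.
> 3. Output $Q$.

**Theorem 5 (Privacy and utility of Algorithm 4).** *Algorithm 4 is $(\varepsilon,\delta)$-DP. Suppose Assumption B holds and*

$$
\bar\lambda\ge\lambda_1,\qquad\lambda_{k+1}\le\theta\le2\lambda_k,\qquad\frac{\lambda_k}{\Delta_k}\le\bar\kappa\le\frac{2\lambda_k}{\Delta_k},\qquad n\ge\tilde\Omega\Big(\frac{d\sqrt k}\varepsilon\Big).
$$

*Then, with probability at least $1-\zeta$,*

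$$
\frac{\|QQ^\top-P_\star\|_F}{\sqrt{2k}}\le\|QQ^\top-P_\star\|_2\le\tilde O\Big(\frac{\sqrt{\lambda_k\theta}}{\Delta_k}\Big[\sqrt{\frac dn}+\frac{d\sqrt k}{\varepsilon n}\Big]\Big).
$$

**Remark.** Any $\theta\in[\lambda_{k+1},2\lambda_{k+1}]$ gives Corollary 1. This matches Theorem 4, up to logarithms, for every pair $\lambda_k>\lambda_{k+1}>0$.

## 5 Related Work and Conclusion

**Related Work.** The closest works are Düngler and Sanyal (2026), Gu et al. (2026), Ene and Nguyen (2026), and Cai et al. (2024). Appendix B compares our results with theirs.

Several of our ingredients come from earlier work. Jain et al. (2016) viewed Oja's algorithm as one random product applied to an independent start. The block recursion in Appendix E is that of Huang et al. (2021), building on Allen-Zhu and Li (2017). What we add is to run it from exact eigenspaces, at two ranks, together with both diagonal blocks of the product. Pham et al. (2026) recently gave another analysis of streaming $k$-PCA, with polynomial dependence on the failure probability.

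Writing the privacy noise as a random matrix times the iterate follows Liu et al. (2022) and Düngler and Sanyal (2026). That privacy permits adaptive reuse of a sample goes back to Dwork et al. (2015). The last step of Algorithm 1 is a form of propose-test-release (Dwork and Lei, 2009). The ridge transform of Section 4 appears, without privacy, in Frostig et al. (2016). Our lower bound combines the van Trees argument (Gill and Levit, 1995) with the score attack (Cai et al., 2023). Li et al. (2024) also use a van Trees inequality for the Gaussian model.

**Open Problems and Conclusion.** We have determined, up to logarithmic factors, the dependence of adaptive private $k$-PCA on the eigengap and the fluctuation scale. The price is computational. AdaDPO makes one pass, whereas our algorithms make $\tilde O(\bar\lambda/\rho)$ and $\tilde O(\bar\kappa)$ passes and compare all pairs of samples in each. We do not know whether one pass with small memory can reach the same rates. It also remains open to find the optimal rate under heavy tails, and to reach the sharp Gaussian factor with fewer than $d\sqrt k/\varepsilon$ samples when $\lambda_{k+1}\ll\lambda_k$.

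## A Math Preliminaries

**Fact 2 (Matrix Freedman; Tropp, 2011).** *Let $\xi_t\in\mathbb R^{d_1\times d_2}$ be martingale differences with $\|\xi_t\|_2\le\beta$. Suppose $\sum_t\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]$ and $\sum_t\mathbb E[\xi_t^\top\xi_t\mid\mathcal F_{t-1}]$ have norm at most $v^2$ almost surely. Then*

$$
\Pr\Big(\Big\|\sum_t\xi_t\Big\|_2\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{v^2+\beta u/3}\Big).
$$

**Fact 3 (Davidson and Szarek, 2001; Sankar et al., 2006).** *A standard Gaussian $m\times m$ matrix $G$ satisfies, for all $u>0$,*

$$
\Pr(\|G\|_2>2\sqrt m+u)\le e^{-u^2/2},\qquad\Pr(\|G^{-1}\|_2\ge u)\le2.35\sqrt m/u .
$$

**Fact 4 (Davis and Kahan, 1970).** *Let $X,X'$ be symmetric and $u>0$. Let $U$ hold orthonormal eigenvectors of $X$ with eigenvalues at most $x$, and let $U'$ hold orthonormal eigenvectors of $X'$ with eigenvalues at least $x+u$. Then $\|U^\top U'\|_2\le\|X-X'\|_2/u$.*

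**Fact 5 (Vershynin, 2018, Theorems 4.4.5 and 4.6.1).** *Let $C$ be a large absolute constant.*

*(a) A matrix with at most $d$ rows and columns and independent centered entries in $[-r,r]$ has expected operator norm at most $Cr\sqrt d$.*

*(b) Under Assumption B, with $u=(d+\log(2/\zeta))/n$, we have $\|\frac1n\sum_iz_iz_i^\top-I\|_2\le CK_0^4(\sqrt u+u)$ with probability at least $1-\zeta$.*

## B Comparisons to Prior Work

**Comparison to Düngler and Sanyal (2026).** Under Assumption A, Theorem 3 improves (1) and (2) as described in the introduction. For Gaussian data, the table gives the factor multiplying $dk/(\varepsilon n)$ in the Frobenius error. It also gives the sample size from which each guarantee applies when $\kappa=O(1)$ and $V\asymp d$. Logarithms are omitted.

| Algorithm | Spectral factor | Requirement |
|---|---|---|
| AdaDPO | $(\lambda_1/\Delta_k)^{3/2}$ | $dk^2/\zeta^2+dk^{3/2}/(\varepsilon\zeta)$ |
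| TAdaDPO | $\kappa_\perp\sqrt{\lambda_1\lambda_{k+1}}/\Delta_k$ | $dk/\varepsilon$ and a warm start |
| AdaFullOja | $\lambda_1/\Delta_k$ | $1/\varepsilon$ |
| ResOja | $\sqrt{\lambda_k\lambda_{k+1}}/\Delta_k$ | $d\sqrt k/\varepsilon$ |

Gaussian data do not satisfy A.2 almost surely. The third row still holds, because A.2 and A.3 serve only to bound $\|\hat\Sigma-\Sigma\|_2$ in (7) below, and Fact 5(b) can be used instead.

**Comparison to Gu et al. (2026) and Ene and Nguyen (2026).** Their private algorithms treat $k=1$ and vector samples of known scale, without an eigengap. Theorem 2(a) recovers the correlation guarantee of Gu et al., up to logarithms. It extends that guarantee to every $k$ and to matrix samples, with noise that scales with the fluctuation around $\Sigma$.

**Comparison to Cai et al. (2024).** They obtain the optimal rate for a flat tail and comparable spikes. Their privacy guarantee holds with high probability over data drawn from that model. Algorithm 4 is private on every input, and Theorem 5 covers every covariance with a gap at $k$.

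## C Proofs

### C.1 Privacy of Algorithm 1

**Lemma 3 (Stability of the weighted mean).** *Let $n\ge16$, and let $(Y_i)$ and $(Y'_i)$ differ only at $i=1$. Define $(w,s,\mu)$ and $(w',s',\mu')$ as in step 2. Then $|s-s'|\le4$. If also $s\le n/4$, then $\|\mu-\mu'\|_F\le40/n$.*

*Proof.* All weights lie in $[0,1]$, and $|w_i-w_i'|\le3/n$ for $i\ne1$. This gives $|s-s'|\le4$.

A point of positive weight, in either list, is within distance $2$ of more than $2n/3-1$ of the $n-1$ shared points. Any two such sets of shared points intersect, so any two points of positive weight are within distance $4$.

Now let $s\le n/4$. Since $\mu$ is a convex combination of points of positive weight, each such point is within distance $4$ of $\mu$. Moreover $\sum_iw_i'\ge3n/4-4\ge n/2$, and

$$
\Big(\sum_iw'_i\Big)(\mu'-\mu)=\sum_iw_i'(Y_i'-\mu)-\sum_iw_i(Y_i-\mu).
$$

The right side has norm at most $4\big(w_1+w_1'+\sum_{i\ne1}|w_i-w_i'|\big)\le20$. ∎

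*Proof of Lemma 1.* Step 1 does not depend on the data, so assume it does not abort. Then $n\ge128$. Fix neighboring datasets $S,S'$ and the program's coins. The quantities $(s_t,\mu_t)$ for $S$ and $(s'_t,\mu'_t)$ for $S'$ are now functions of the earlier answers.

Define a hybrid run. At step $t$ it uses the mean $\mu'_t$ if $s_t\le n/4$, and $\mu_t$ otherwise. Its final test uses $\max_ts_t'$.

By Lemma 3, the hybrid mean is always within $40/n$ of $\mu_t$. By Fact 1, the answers of the hybrid and of the run on $S$ are $(\varepsilon/2,\delta_0)$-close. Given the answers, the two test statistics differ by at most $4$, so the two Laplace tests are $(\varepsilon/2,0)$-close. The outputs are therefore $(\varepsilon,\delta_0)$-close.

Next, drive the hybrid and the run on $S'$ with the same noise. If $s_t\le n/4$ throughout, they are identical. Otherwise they agree up to the first query with $s_t>n/4$, and there $s_t'>n/4-4$. Both then abort unless the Laplace variable is below $-n/16$, which has probability at most $e^{-\varepsilon n/128}\le\delta_0$. So their outputs are within total variation distance $\delta_0$.

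Together, the two comparisons give $(\varepsilon,(1+e)\delta_0)$-DP, and $(1+e)\delta_0\le\delta$. ∎

### C.2 Reduction to the ideal run

*Proof of Lemma 2.* For the analysis only, introduce a *clipped run*, which answers $(L,Q)$ by

$$
L\Sigma L^\top Q+\frac1n\sum_i\mathrm{clip}\big(L(A_i-\Sigma)L^\top Q\big)+\sigma Z_t,\qquad\mathrm{clip}(X)=\frac{X}{\max\{1,\|X\|_F\}} .
$$

Give all three runs the same data, coins and matrices $G_t$. In the real and clipped runs, take $Z_t=G_tQ$, where $Q$ comes from that run's $t$-th query. Given the past, $G_tQ$ is standard Gaussian, so each run has the correct law.

Let $\mathcal B_i$ be the event that some admissible query of the clipped run has $\|L(A_i-\Sigma)L^\top Q\|_F>1$. Consider the clipped run on the dataset in which $A_i$ is replaced by $\Sigma$. Its queries are independent of $A_i$. So the same event, evaluated on those queries and the original $A_i$, has probability at most $N\cdot\zeta/(nN)=\zeta/n$.

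The replacement changes the mean of each answer by at most $1/n$. By Fact 1, for fixed data and coins, the two answer sequences are $(1,\delta_0)$-close. Hence $\Pr(\mathcal B_i)\le e\zeta/n+\delta_0$, and $\Pr(\bigcup_i\mathcal B_i)\le3\zeta$.

By Fact 3, $\bar G_t=G_t$ for all $t$, except with probability $\zeta$. The Laplace variable is at most $n/8$, except with probability $\delta_0\le\zeta$.

Exclude these bad events and suppose all ideal queries are admissible. By induction on $t$, the three runs make the same query and receive the same answer. Indeed, if they share an admissible query, all $Y_i$ lie in the unit ball around $L\Sigma L^\top Q$. Then nothing is clipped, every weight equals $1$, and $s_t=0$. In particular the final test passes. ∎

### C.3 Utility of Algorithm 2

*Proof of Theorem 2.* By (5), every query is admissible. By Lemma 2, it suffices to prove the claims for the ideal run with probability $1-4\zeta$. Condition on the data. We may assume $\|\hat\Sigma-\Sigma\|_2\le\rho/4$ and $\alpha(R)\le1$, since otherwise there is nothing to prove.

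Scaling does not change a span, so the ideal run is the iteration of Theorem 1 with

$$
B=2(I+\eta\hat\Sigma),\qquad E_t=2\eta R\sigma\bar G_t .
$$

Since $\hat\Sigma\succeq-\frac\rho4I$ and $\eta\rho\le1$, we have $B\succeq I$. Since $\|E_t\|_2\le2\eta R\sigma g$, each $E_t$ is $\nu$-small with $\nu=\alpha(R)/32$.

Let $m\ge k$ be the number of eigenvalues of $\hat\Sigma$ above $\hat\lambda_k-\rho/2$. Let $\hat V_m$ hold their eigenvectors and $\hat U_m$ the others. If $m<d$, then $1+\eta\hat\lambda_k\le9/4$ gives $b_{m+1}/b_k\le1-2\eta\rho/9\le e^{-\eta\rho/5}$. Theorem 1(a) and the choice of $T$ give, with probability $1-4\zeta$,

$$
\|\hat U_m^\top Q_T\|_2\le\alpha(R)+\zeta .\tag{6}
$$

If $m=d$, then (6) is trivial.

By Weyl's inequality, $\hat\lambda_m>\lambda_k-3\rho/4$. Fact 4 then gives $\|U_{[\rho]}^\top\hat V_m\|_2\le4\|\hat\Sigma-\Sigma\|_2/\rho$. Part (a) follows from

$$
\|U_{[\rho]}^\top Q_T\|_2\le\|U_{[\rho]}^\top\hat V_m\|_2+\|\hat U_m^\top Q_T\|_2 .
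$$

If $\rho\le\Delta_k$, then $\hat\lambda_k-\hat\lambda_{k+1}\ge\rho/2$, so $m=k$ and (6) is part (b).

Finally, the estimate in (4) holds because $\sigma\sqrt T=\tilde O(T/(\varepsilon n))$, $\eta T=O(h(\zeta)/\rho)$ and $g=\tilde O(\sqrt d)$. ∎

### C.4 Privacy and utility of Algorithm 3

*Proof of Theorem 3.* Privacy follows from Lemma 1, basic composition over the $J$ runs, and post-processing.

Let $\zeta'=\zeta/(10J)$. By A.4 and Markov's inequality, each entry of $(A_i-\Sigma)Q$ exceeds $K\gamma\lambda_1u^a$ in absolute value with probability at most $2e^{-u}$. A union bound over the $dk$ entries shows that (5) holds, with $\zeta'$ in place of $\zeta$, for every radius at least

$$
R_\star=K\gamma\lambda_1\sqrt{dk}\,\log^a(2dknT/\zeta').
$$

With probability at least $1-9\zeta/10$, Theorem 2(b) holds for all runs with $R_j\ge R_\star$. We claim that on this event

$$
\|QQ^\top-P_\star\|_2\le\frac{4\|\hat\Sigma-\Sigma\|_2}{\rho}+12\,\alpha(R_\star)+12\zeta .\tag{7}
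$$

This is trivial if $\|\hat\Sigma-\Sigma\|_2>\rho/4$ or $\alpha(R_\star)>1/2$. Otherwise $R_1\ge R_\star$, and we let $j_\star$ be the largest $j\le J$ with $R_j\ge R_\star$.

For $l\le j_\star$ we have $\|P_l-\hat P\|_2\le2^{-l}+\zeta'\le2\cdot2^{-l}$. So $j_\star$ passes the test in step 3, and $\hat\jmath\ge j_\star$. Therefore

$$
\|P_{\hat\jmath}-\hat P\|_2\le\|P_{\hat\jmath}-P_{j_\star}\|_2+\|P_{j_\star}-\hat P\|_2\le6\cdot2^{-j_\star}.
$$

If $j_\star<J$ then $2^{-j_\star}<2\alpha(R_\star)$, and if $j_\star=J$ then $2^{-j_\star}<2\zeta$. Fact 4 gives $\|\hat P-P_\star\|_2\le4\|\hat\Sigma-\Sigma\|_2/\rho$. This proves (7).

By A.2, $\|A_i-\Sigma\|_2\le\lambda_1M$. With A.3, Fact 2 gives $\|\hat\Sigma-\Sigma\|_2\le\tilde O(\lambda_1\sqrt{V/n}+\lambda_1M/n)$ with probability $1-\zeta/10$. Substitute this bound, (4) and $\rho\ge\Delta_k/2$ into (7). The Frobenius bound is (3). ∎

### C.5 Privacy and utility of Algorithm 4

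Privacy is Lemma 1. For utility, let $\sigma$ and $g$ be as in Section 3, with $\zeta_0$ in place of $\zeta$. Let $e_n$ be the bound of Fact 5(b) at failure probability $\zeta_0$. Set

$$
\kappa_k=\frac{\lambda_k}{\Delta_k},\qquad\tau=r\sigma g,\qquad\nu_\star=512\,\tau\sqrt N\log\frac{6dN}{\zeta_0}.
$$

Since $N=\tilde O(\kappa_k)$ and $n\ge\tilde\Omega(d)$, we have $\nu_\star=\tilde O(\kappa_kd\sqrt k/(\varepsilon n))$ and $e_n=\tilde O(\sqrt{d/n})$. We will prove that, with probability $1-\zeta$,

$$
\|QQ^\top-P_\star\|_2\le\sqrt{\theta/\lambda_k}\,\big(110\,\nu_\star+6\kappa_ke_n\big)+2\zeta_0 .\tag{8}
$$

This implies Theorem 5, because $\kappa_k\sqrt{\theta/\lambda_k}=\sqrt{\lambda_k\theta}/\Delta_k$ and $\zeta_0\le2^{-J}/n\le\sqrt{\theta/\lambda_k}/n$.

We may assume

$$
\nu_\star\le1/32,\qquad e_n\le1/(4\kappa_k).\tag{9}
$$

If $\kappa_k\le2$, then (9) follows from $n\ge\tilde\Omega(d\sqrt k/\varepsilon)$. If $\kappa_k>2$, then $\theta\ge\lambda_{k+1}>\lambda_k/2$, so the right side of (8) exceeds $1$ whenever (9) fails. Note that (9) implies $\tau\sqrt N\le2^{-14}$.

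Condition on data for which $\|\frac1n\sum_iz_iz_i^\top-I\|_2\le e_n$. Then $(1-e_n)\Sigma\preceq\hat\Sigma\preceq(1+e_n)\Sigma$, which gives

$$
\Sigma\preceq2\theta\Omega,\qquad I\preceq\Omega\preceq2^JI,\qquad\lambda_{k+1}(\Omega)\le\tfrac94,\qquad|\hat\lambda_j-\lambda_j|\le\tfrac14\Delta_k\ \ (j=k,k+1).\tag{10}
$$

We analyze the ideal run. Write $H=L\Omega L^\top$ for the current $L$. Substituting the ideal answer into the subroutine gives

$$
\mathrm{Mult}(L,\Lambda,X)=(H/\Lambda+\Xi)X,\qquad\Xi=r\sigma\bar G,
$$

where $\Xi$ is fresh and centered, and $\|\Xi\|_2\le\tau$.

**Lemma 4 (Admissibility).** *If $H\preceq\Lambda I$, the query made by $\mathrm{Mult}(L,\Lambda,\cdot)$ is admissible.*

*Proof.* For a fixed matrix $F$, the quantity $\|Fx_i\|^2/\mathrm{tr}(F\Sigma F^\top)$ is a convex combination of terms $\langle z_i,u\rangle^2$ with $u$ a unit vector. By the inequalities of Jensen and Markov, it exceeds $K_0^2t$ with probability at most $2e^{-t}$.

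Apply this to $F=L$ and $F=Q^\top L$, for a fixed pair $(L,Q)$ and $t=\log(4nN/\zeta_0)$. Except with probability $\zeta_0/(nN)$,

$$
\|L(A_i-\Sigma)L^\top Q\|_F\le\|Lx_i\|\,\|Q^\top Lx_i\|+\sqrt k\,\|L\Sigma L^\top\|_2\le\frac r2\|L\Sigma L^\top\|_2 .
$$

So the rescaled query is admissible whenever $\|L\Sigma L^\top\|_2\le2\theta\Lambda$. By (10), this follows from $H\preceq\Lambda I$. ∎

**Lemma 5 (Phase I).** *With probability at least $1-4J\zeta_0$, every round of Phase I begins with $H\preceq\Lambda I$, and the phase ends with $\|L\|_2\le1$ and $\frac12I\preceq H\preceq64I$.*

*Proof.* The matrix $L$ is always an invertible contraction. Hence $\lambda_{k+1}(H)\le\lambda_{k+1}(\Omega)\le\Lambda/32$ in every round. The first round begins with $H\preceq\Lambda I$, by (10). Suppose some round begins this way, and let $H^+$ be the value of $H$ after it.

*Upper bound.* Let $j\le k$ be the number of eigenvalues of $H$ above $\Lambda/16$, and let $V_j$ hold their eigenvectors. Let $\Pi=I-QQ^\top$ after the $T_1$ steps.

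If $j\ge1$, apply Theorem 1(b) with $B=I+H/\Lambda$ and $\nu=\nu_\star/512$. Here $b_{k+1}/b_j\le33/34$. So with probability $1-4\zeta_0$ we have $\|\Pi V_j\|_2\le11\nu+\zeta_0\le1/16$, and hence $\|\Pi H\|_2\le\Lambda/8$. If $j=0$, this last bound is immediate.

For a unit vector $z$, the identity $Y=(H/\Lambda+\Xi)Q$ now gives

$$
\frac{z^\top Hz}{\Lambda}\le\frac{\|Q^\top Hz\|}{\Lambda}+\frac18\le\|Y^\top z\|+\tau+\frac18\le\|Y^\top z\|^2+\frac12 .
$$

The last step uses $x\le x^2+\frac14$ and $\tau\le\frac18$. Thus $H\preceq\frac\Lambda2(I+2YY^\top)$, which means $H^+\preceq\frac\Lambda2I$.

*Lower bound.* Since $\|H^{-1/2}Y\|_2\le\Lambda^{-1/2}+\tau\|H^{-1}\|_2^{1/2}$,

$$
\|(H^+)^{-1}\|_2=\|H^{-1/2}(I+2YY^\top)H^{-1/2}\|_2\le(1+4\tau^2)\|H^{-1}\|_2+\frac4\Lambda .
$$

Initially $\|H^{-1}\|_2\le1$, and the terms $4/\Lambda$ sum to at most $1/16$. So at the end, $\|H^{-1}\|_2\le\frac{17}{16}e^{4J\tau^2}\le2$. ∎

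**Lemma 6 (Phase II).** *Given the conclusion of Lemma 5, with probability at least $1-4\zeta_0$,*

$$
\|QQ^\top-\hat P\|_2\le110\sqrt{\theta/\lambda_k}\;\nu_\star+2\zeta_0 .
$$

*Proof.* After $i$ inner steps, $X=M_iLQ$, where $M_0=0$ and

$$
M_i=(I-H/64-\Xi_i)M_{i-1}+I/64 .
$$

Since $\Xi_i$ is centered and independent of $M_{i-1}$,

$$
\bar M_i:=\mathbb EM_i=\frac1{64}\sum_{l<i}(I-H/64)^l=H^{-1}\big(I-(I-H/64)^i\big).
$$

Hence $\frac1{64}I\preceq\bar M_i\preceq H^{-1}\preceq2I$ for $i\ge1$, and $\|\bar M_p-H^{-1}\|_2\le2e^{-p/128}\le\zeta_0/(64\bar\kappa)$. Also

$$
M_i-\bar M_i=(I-H/64-\Xi_i)(M_{i-1}-\bar M_{i-1})-\Xi_i\bar M_{i-1}.
$$

The first factor has norm at most $1-1/256$, and the last term has norm at most $2\tau$. By induction, $\|M_p-\bar M_p\|_2\le512\tau$.

So Phase II is the iteration of Theorem 1 with

$$
B=2I-L^\top\bar M_pL,\qquad E_t=-L^\top(M_p^{(t)}-\bar M_p)L,
$$

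where the $M_p^{(t)}$ are independent copies of $M_p$. Since $0\preceq L^\top\bar M_pL\preceq\Omega^{-1}\preceq I$, we have $I\preceq B\preceq2I$. Each $E_t$ is centered and $\nu_\star$-small.

*The gap.* We have $\|B-(2I-\Omega^{-1})\|_2\le\zeta_0/(64\bar\kappa)$. By (10) and $\theta\le2\lambda_k$, the $k$-th gap of $2I-\Omega^{-1}$ is

$$
\frac{\theta(\hat\lambda_k-\hat\lambda_{k+1})}{(\theta+\hat\lambda_k)(\theta+\hat\lambda_{k+1})}\ge\frac{\Delta_k/2}{\frac{13}4\lambda_k\cdot\frac94}\ge\frac1{16\bar\kappa}.
$$

By Weyl's inequality, $b_k-b_{k+1}\ge1/(32\bar\kappa)$, so $b_{k+1}/b_k\le1-1/(64\bar\kappa)$. Let $V_B$ hold the top $k$ eigenvectors of $B$. Fact 4 gives $\|V_BV_B^\top-\hat P\|_2\le\zeta_0$.

*The noise on the target.* Set $\omega=\|LV_B\|_2\in(0,1]$. Then $\|E_tV_B\|_2\le512\tau\omega$, so $E_tV_B$ is $\omega\nu_\star$-small. The columns of $V_B$ are the bottom $k$ eigenvectors of $L^\top\bar M_pL$, and

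$$
\tfrac1{64}L^\top L\preceq L^\top\bar M_pL\preceq\Omega^{-1}.
$$

So $\omega^2/64$ is at most the $k$-th smallest eigenvalue of $\Omega^{-1}$, which is $\theta/(\theta+\hat\lambda_k)\le\frac43\theta/\lambda_k$. Thus $\omega\le10\sqrt{\theta/\lambda_k}$.

Theorem 1(a) with $m=k$ and $T=T_2$ gives $\|QQ^\top-V_BV_B^\top\|_2\le11\omega\nu_\star+\zeta_0$. The triangle inequality finishes the proof. ∎

*Proof of Theorem 5.* It remains to compare $\hat P$ with $P_\star$, by a standard relative perturbation argument. Let $U$ hold the last $d-k$ eigenvectors of $\Sigma$, with diagonal eigenvalue matrix $D$. Let $\hat V$ hold the first $k$ eigenvectors of $\hat\Sigma$, with diagonal eigenvalue matrix $\hat D$. Set $X=U^\top\hat V$ and $E=\frac1n\sum_iz_iz_i^\top-I$. Then

$$
X\hat D-DX=U^\top(\hat\Sigma-\Sigma)\hat V=D^{1/2}U^\top E\,\Sigma^{1/2}\hat V .
$$

Multiply on the right by $\hat D^{-1}$ and use $\|\Sigma^{1/2}\hat V\hat D^{-1/2}\|_2\le(1-e_n)^{-1/2}$. This gives

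$$
\Big(1-\frac{\lambda_{k+1}}{\hat\lambda_k}\Big)\|X\|_2\le\frac{e_n}{\sqrt{1-e_n}}\sqrt{\frac{\lambda_{k+1}}{\hat\lambda_k}} .
$$

By (10), it follows that $\|\hat P-P_\star\|_2=\|X\|_2\le2e_n\sqrt{\lambda_k\lambda_{k+1}}/\Delta_k$.

Together with Lemma 6, this proves (8) for the ideal run. By Lemmas 4 and 5, all its queries are admissible, so Lemma 2 transfers (8) to Algorithm 4. The total failure probability is at most $(1+4J+4+5)\zeta_0\le\zeta$. ∎

## D The Lower Bound

*Proof of Theorem 4.*

**Parametrization.** Let $D=k(d-k)\ge dk/2$. For $\Theta\in\mathbb R^{(d-k)\times k}$, let $P_\Theta$ project onto the column span of $\binom{I}{\Theta}$. The orthogonal complement is spanned by the columns of $\binom{-\Theta^\top}{I}$. By (3),

$$
\|P_\Theta-P_{\Theta'}\|_F=\sqrt2\,\big\|(I+\Theta\Theta^\top)^{-1/2}(\Theta'-\Theta)(I+\Theta'^\top\Theta')^{-1/2}\big\|_F .\tag{11}
$$

This is always at most $\sqrt2\|\Theta-\Theta'\|_F$. It is at least $\|\Theta-\Theta'\|_F/\sqrt2$ when $\|\Theta\|_2,\|\Theta'\|_2\le1$.

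The derivative $\dot P$ in a unit direction therefore has $\|\dot P\|_F^2\le2$. The density $\cos^2(\pi x/2)$ has Fisher information $\pi^2$. So in the additive model, the information of one sample in this direction is at most $2\pi^2/\psi^2$. In the Gaussian model, $\dot P$ maps the range of $P$ into its kernel and conversely, so the information is

$$
\tfrac12(\lambda-\lambda')^2\|\Sigma_P^{-1/2}\dot P\,\Sigma_P^{-1/2}\|_F^2\le1/\psi^2 .
$$

In both models, given $\Theta$, the score $S_i$ of sample $i$ is centered, with covariance at most $\mathcal I:=25/\psi^2$ times the identity. (In the Gaussian model we take the sample to be $x_i$.)

**A Bayesian bound.** For a small constant $c_1$, set

$$
r_1=\frac1{\sqrt{n\mathcal I}},\qquad r_2=\frac{\sqrt D}{n\varepsilon\sqrt{\mathcal I}},\qquad r=\min\Big\{\frac{c_1}{\sqrt d},\ \max\{r_1,r_2\}\Big\}.
$$

Draw the entries of $\Theta$ independently with density $r^{-1}\cos^2(\pi x/(2r))$ on $[-r,r]$. The score $S_0$ of this prior has $\mathbb E\|S_0\|_F^2=\pi^2D/r^2$.

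Let $\tilde\Theta$ be any $(\varepsilon,\delta)$-DP estimator with entries in $[-r,r]$, and set $\beta^2=\mathbb E\|\tilde\Theta-\Theta\|_F^2$. The joint density is continuously differentiable in $\Theta$ and vanishes on the boundary of the cube. Integrating by parts in each coordinate,

$$
D=\mathbb E\Big\langle\tilde\Theta-\Theta,\ S_0+\sum_{i=1}^nS_i\Big\rangle\le\frac{\pi\beta\sqrt D}{r}+\sum_{i=1}^n\mathbb EX_i,\qquad X_i:=\langle\tilde\Theta-\Theta,S_i\rangle .\tag{12}
$$

If $r\le r_1$, Cauchy–Schwarz gives $\sum_i\mathbb EX_i\le\beta\sqrt{nD\mathcal I}\le\beta\sqrt D/r$.

Otherwise $r\le r_2$. Define $X_i'$ like $X_i$, but with $\tilde\Theta$ computed after sample $i$ is replaced by an independent copy. Given $\Theta$, that estimate is independent of $S_i$. So $\mathbb EX_i'=0$ and $\mathbb E|X_i'|\le\beta\sqrt{\mathcal I}$.

Given $\Theta$, all samples and the copy, both $|X_i|$ and $|X_i'|$ are at most $b=2r\sqrt D\|S_i\|_F$. Integrating the privacy inequality over the level sets of their positive and negative parts, and then averaging, gives

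$$
\mathbb EX_i\le\mathbb EX_i'+(e^\varepsilon-1)\mathbb E|X_i'|+2\delta\,\mathbb Eb\le2\varepsilon\beta\sqrt{\mathcal I}+4\delta rD\sqrt{\mathcal I}.
$$

Since $r\le r_2$ and $\delta\le\varepsilon/(8\sqrt D)$, we get $\sum_i\mathbb EX_i\le2\beta\sqrt D/r+D/2$.

In both cases, (12) yields $\beta\ge r\sqrt D/11$.

**Back to projectors.** Given $\tilde P$, let $\tilde\Theta$ minimize $\|\tilde P-P_{\Theta'}\|_F$ over all $\Theta'$ in the cube with $\|\Theta'\|_2\le1$. When $\|\Theta\|_2\le1$, (11) gives $\|\tilde\Theta-\Theta\|_F\le2\sqrt2\|\tilde P-P_\Theta\|_F$. By Fact 5(a), $\Pr(\|\Theta\|_2>1)\le10^{-4}$ if $c_1$ is small enough. In all cases, $\|\tilde\Theta-\Theta\|_F^2\le4r^2D$.

Suppose that $\Pr(\|\tilde P-P\|_F\ge r\sqrt D/100)\le10^{-4}$ for every $P$. Then $\beta^2\le(8+8)\cdot10^{-4}\,r^2D<r^2D/121$, a contradiction. Finally,

$$
r\sqrt D\asymp\min\Big\{\sqrt k,\ \psi\Big(\sqrt{\frac{dk}n}+\frac{dk}{\varepsilon n}\Big)\Big\}.
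$$

**Assumption A in the additive model.** Let $v_0$ be the variance of an entry of $W_i$. For unit $u,v$, the variable $u^\top W_iv$ is a linear combination of independent centered entries in $[-1,1]$, and the squared coefficients sum to at most $2$. So it has variance at most $2v_0$ and sub-Gaussian norm $O(1)$.

Also $\mathbb EW_i^2=v_0dI$, so $\mathrm{tr}\,H_u=v_0ds^2/\lambda^2$. Hence $v_0s^2/\lambda^2\le\|H_u\|_2\le2v_0s^2/\lambda^2$ for every unit $u$. Together with $\|W_i\|_F\le d$, this gives the stated parameters. ∎

## E An operator-norm analysis of Oja's algorithm

We use the notation of Theorem 1 and write $\Phi_t=(B+E_t)\cdots(B+E_1)$ and $\Phi=\Phi_T$. Each factor is invertible, because $B\succeq I$ and $\|E_t\|_2<1$. The iterate $Q_T$ spans the range of $\Phi Z_0$.

We need three properties of smallness.

1. If $X$ is $\nu$-small and $X'$ is $\nu'$-small, then $X+X'$ is $(\nu+\nu')$-small. This follows from Minkowski's inequality.
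2. If $X$ is $\nu$-small and $C,C'$ are fixed, then $CXC'$ is $\|C\|_2\|C'\|_2\nu$-small.
3. Consider at most $T$ martingale differences with at most $d$ rows and columns, each $\nu$-small given the past. By Fact 2, their sum has norm at most $2\nu$, except with probability $2de^{-\ell}=\zeta/(3T)$.

### E.1 The product is nearly block triangular

**Lemma 7.** *Fix $1\le m<d$ and $\omega\in(0,1]$ such that every $E_tV_m$ is $\omega\nu$-small. With probability at least $1-\zeta$, there are matrices $W\in\mathbb R^{(d-m)\times m}$ and $\Gamma\in\mathbb R^{m\times m}$ with*

$$
\Phi V_m=(V_m+U_mW)\Gamma,\qquad\|W\|_2\le11\omega\nu,\qquad\|\Gamma^{-1}\|_2\le2b_m^{-T},\qquad\|(U_m^\top-WV_m^\top)\Phi\|_2\le2b_{m+1}^T .
$$

*Proof.* Within this proof write $V=V_m$, $U=U_m$, $B_1=V^\top BV$ and $B_2=U^\top BU$. Then $\|B_1^{-1}\|_2=1/b_m\le1$ and $1\le\|B_2\|_2=b_{m+1}\le b_m$.

**The recursion.** Start from $W_0=0$, $X_0=I_m$ and $D_0=I_{d-m}$. Call time $t$ *good* if $\|W_t\|_2\le\omega$, $\|X_t\|_2\le2$ and $\|D_t\|_2\le2$. As long as all times before $t$ are good, define

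$$
F_t=V^\top E_t(V+UW_{t-1})B_1^{-1},\qquad\hat F_t=U^\top E_t(V+UW_{t-1})B_1^{-1},
$$

$$
H_t=B_2W_{t-1}B_1^{-1},\qquad C_t=\hat F_t-H_tF_t .
$$

Given the past, $H_t$ is fixed with $\|H_t\|_2\le1$. The matrices $F_t$ and $\hat F_t$ are centered and $2\omega\nu$-small, and $C_t$ is centered and $4\omega\nu$-small. In particular $\|(I+F_t)^{-1}\|_2\le2$. Set

$$
W_t=(H_t+\hat F_t)(I+F_t)^{-1}=H_t+C_t(I+F_t)^{-1},\qquad\Psi_t=U^\top-W_tV^\top,
$$

$$
X_t=b_mX_{t-1}B_1^{-1}(I+F_t)^{-1},\qquad D_t=b_{m+1}^{-1}(B_2+\Psi_tE_tU)D_{t-1},
$$

and $\Psi_0=U^\top$.

**What the recursion computes.** The definitions give

$$
(B+E_t)(V+UW_{t-1})=(V+UW_t)(I+F_t)B_1 .\tag{13}
$$

By induction, $\Phi_tV=(V+UW_t)\Gamma_t$ with $\Gamma_t^{-1}=b_m^{-t}X_t$.

Next, $\Psi_t(V+UW_t)=0$ and $I=(V+UW_{t-1})V^\top+U\Psi_{t-1}$. With (13), these give

$$
\Psi_t(B+E_t)=\Psi_t(B+E_t)U\,\Psi_{t-1}=(B_2+\Psi_tE_tU)\Psi_{t-1}.
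$$

By induction, $\Psi_t\Phi_t=b_{m+1}^tD_tU^\top$. So it suffices to show that all times are good and that $\|W_T\|_2\le11\omega\nu$.

**Concentration.** Use the identities $(I+F)^{-1}=I-(I+F)^{-1}F=I-F+F(I+F)^{-1}F$. Each of the three sequences $Y_t\in\{W_t/\omega,\ X_t,\ D_t\}$ then satisfies

$$
Y_t=\mathcal L(Y_{t-1})+\xi_t+r_t,\qquad r_t=\Upsilon_t(I+F_t)^{-1}\Upsilon_t',
$$

with the following terms.

| $Y_t$ | $\mathcal L(Y)$ | $\xi_t$ | $\Upsilon_t$ | $\Upsilon'_t$ |
|---|---|---|---|---|
| $W_t/\omega$ | $B_2YB_1^{-1}$ | $C_t/\omega$ | $-C_t/\omega$ | $F_t$ |
| $X_t$ | $b_mYB_1^{-1}$ | $-b_mX_{t-1}B_1^{-1}F_t$ | $b_mX_{t-1}B_1^{-1}F_t$ | $F_t$ |
| $D_t$ | $B_2Y/b_{m+1}$ | $(U^\top-H_tV^\top)E_tUD_{t-1}/b_{m+1}$ | $-C_t/b_{m+1}$ | $V^\top E_tUD_{t-1}$ |

In every row, $\mathcal L$ multiplies on the two sides by fixed matrices whose norms have product at most $1$. Given the past, $\xi_t$ is centered and $4\nu$-small, $\Upsilon_t$ is $4\nu$-small, and $\Upsilon_t'$ is $2\nu$-small. Hence

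$$
\|r_t\|_2\le16\nu^2/\ell^2,\qquad r_tr_t^\top\preceq(4\nu)^2\,\Upsilon_t\Upsilon_t^\top,\qquad r_t^\top r_t\preceq(8\nu)^2\,\Upsilon_t'^\top\Upsilon_t',
$$

so $r_t$ is $16\nu^2$-small given the past. Let $\bar r_t$ be its conditional mean. For unit vectors $u,v$, Cauchy–Schwarz gives

$$
|u^\top\bar r_tv|\le2\,\mathbb E\big[\|\Upsilon_t^\top u\|\,\|\Upsilon_t'v\|\ \big|\ E_1,\dots,E_{t-1}\big]\le\frac{16\nu^2}{T\ell}.
$$

Thus $\xi_t'=\xi_t+r_t-\bar r_t$ is a martingale difference. Given the past it is $(4\nu+32\nu^2)$-small, and hence $5\nu$-small. Set $\xi'_t=0$ if some earlier time is not good.

By properties 2 and 3, and a union bound over the three rows and the $T$ times, with probability at least $1-\zeta$,

$$
\Big\|\sum_{s\le t}\mathcal L^{t-s}(\xi'_s)\Big\|_2\le10\nu\qquad\text{for all }t\le T\text{ and all three rows.}
$$

On this event, suppose all times before $t$ are good. Unrolling the recursion gives

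$$
\|Y_t-\mathcal L^t(Y_0)\|_2\le10\nu+16\nu^2\le11\nu<1 .
$$

So $\|W_t\|_2\le11\omega\nu$, and time $t$ is good. Induction on $t$ completes the proof. ∎

### E.2 From the product to the iterate

*Proof of Theorem 1.* Let $O\in\mathbb S_{d,k}$ span the row space of $V_k^\top\Phi$, and set

$$
Y=Z_0(O^\top Z_0)^{-1}O^\top .
$$

Given $E_1,\dots,E_T$, the matrix $O^\top Z_0$ is standard Gaussian. By Fact 3 and Markov's inequality, with probability at least $1-2\zeta$ we have $\|(O^\top Z_0)^{-1}\|_2\le2.35\sqrt k/\zeta$ and $\|Z_0\|_F\le\sqrt{dk/\zeta}$. On this event, $4(1+\|Y\|_2)\le\chi$. By construction,

$$
\mathrm{range}(\Phi Y)\subseteq\mathrm{range}(Q_T),\qquad V_k^\top\Phi Y=V_k^\top\Phi .\tag{14}
$$

Apply Lemma 7 at rank $k$ with $\omega=1$. Apply it once more, at rank $m$ for part (a), or at rank $j$ with $\omega=1$ for part (b). We mark the resulting matrices by their rank. The total failure probability is at most $4\zeta$.

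(a) Let $X=\Phi YV_k\Gamma_{(k)}^{-1}$. By (14), $V_k^\top X=I_k$. So $X$ has the same range as $Q_T$, and its singular values are at least $1$. Thus $Q_T=XC$ with $\|C\|_2\le1$, and

$$
\|U_m^\top Q_T\|_2\le\|W_{(m)}\|_2+\|(U_m^\top-W_{(m)}V_m^\top)X\|_2\le11\omega\nu+2b_{m+1}^T\cdot\|Y\|_2\cdot2b_k^{-T}.
$$

(b) By (14), $V_k^\top\Phi(I-Y)=0$. Therefore

$$
\|\Phi(I-Y)\|_2=\|(U_k^\top-W_{(k)}V_k^\top)\Phi(I-Y)\|_2\le2b_{k+1}^T(1+\|Y\|_2).
$$

Let $\Pi=I-Q_TQ_T^\top$. By (14), $\Pi\Phi Y=0$, so

$$
\Pi(V_j+U_jW_{(j)})=\Pi\,\Phi V_j\Gamma_{(j)}^{-1}=\Pi\,\Phi(I-Y)V_j\Gamma_{(j)}^{-1}.
$$

Hence $\|\Pi V_j\|_2\le11\nu+4(1+\|Y\|_2)(b_{k+1}/b_j)^T$. ∎
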